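\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{observation}{Observation}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hi}{\mathrel{\rhd}}

\begin{document}
\begin{frontmatter}

\title{Testing Whether a Preference Domain\\ Guarantees a Condorcet Winner}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Single-peakedness, single-crossingness and top monotonicity are sufficient conditions for a weak Condorcet winner to exist, however many voters hold each preference. We show that this guarantee can itself be tested in polynomial time, for every explicitly listed set of weak orders over $m$ alternatives. The test examines at most $m^3$ electorates, although the smallest electorate without a Condorcet winner can have $m^{(1/2+o(1))m}$ voters. The method also lists, in output-polynomial time, the tournaments that occur as top cycles of tie-free electorates. We then characterize, by a polynomial-time condition, the profiles of weak orders that have an undefeated alternative under every neutral and monotonic pairwise voting rule. Finally, we show that testing the guarantee is P-complete. It becomes coNP-complete for every fixed rational quota strictly between $1/2$ and $1$, and also for partial orders when voters abstain on incomparable pairs.
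\end{abstract}

\begin{keyword}
Social choice theory \sep domain restrictions \sep Condorcet winner \sep top monotonicity \sep top cycle \sep computational complexity.\\
\emph{JEL}: C63, D71, and D72
\end{keyword}

\end{frontmatter}

\section{Introduction}

A group that must choose one alternative from a finite set $A$ has a natural choice whenever some alternative is not defeated by any other in a majority vote. Condorcet's paradox shows that such a \emph{Condorcet winner} need not exist. The classical response is to restrict the preferences that voters may hold. A Condorcet winner exists if preferences are \emph{single-peaked}~\cite{Black}, \emph{single-crossing}~\cite{Roberts}, or \emph{single-peaked on a tree}~\cite{Demange}. These conditions concern only which preferences occur. They therefore guarantee a winner even when the number of voters of each type is unknown.

To use such a condition, one must be able to recognize it. Polynomial-time tests are known for all three conditions above~\cite{BT,EFS,BCW,Trick}; see~\cite{ELP} for a survey. Barber\`a and Moreno~\cite{BM} unified the first two in a condition called \emph{top monotonicity}, which tolerates majority cycles as long as they stay below the winner. Aziz~\cite{Aziz} raised the computational problem of testing top monotonicity, reduced it to non-betweenness constraints, and proved NP-completeness for partial orders. Magiera and Faliszewski~\cite{MF} later gave a polynomial-time test for weak orders.

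All of these conditions are only sufficient, so a domain that fails the tests may still guarantee a Condorcet winner. Exact conditions are known for stronger requirements. Sen and Pattanaik~\cite{SP} characterized the domains that guarantee a winner in \emph{every subset} of $A$, and the theory of \emph{Condorcet domains} studies sets of linear orders with this property~\cite{PS}. That requirement passes to subsets of alternatives, and for linear orders its failure is always witnessed by three voters and three alternatives. Exact conditions are also known in particular models. The closest earlier result that we know is due to Bandelt~\cite{Bandelt}, who characterized the networks on which a Condorcet location exists for every distribution of voters.

We study the general problem: \emph{given a list of weak orders, does every electorate drawn from the list have a Condorcet winner in $A$?} To exhibit a paradox, one must choose for each alternative an opponent that defeats it, and then find one electorate that produces all these defeats. There are exponentially many choices, and one might expect the problem to be coNP-complete. It turns out to be tractable.

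\begin{itemize}
\item We show that a list of weak orders over $m$ alternatives guarantees a Condorcet winner if and only if each of at most $m^3$ test electorates has one. The test electorates are found by linear programming, which gives a polynomial-time algorithm (Theorems~\ref{thm:char} and~\ref{thm:alg}). No structure is assumed on the list. The shares of the types may also be restricted by strict linear inequalities.
\item We then show how to list, in output-polynomial time, the tournaments that occur as top cycles of tie-free electorates (Theorem~\ref{thm:tops}).
\item We give a necessary and sufficient condition, checkable in polynomial time, for a profile of weak orders to have an undefeated alternative under \emph{every} neutral and monotonic pairwise voting rule (Theorem~\ref{thm:rules}).
\item Finally, we establish limits. The smallest paradox can need $m^{(1/2+o(1))m}$ voters, and this is tight (Theorem~\ref{thm:size}). The problem is P-complete (Theorem~\ref{thm:P}). It is coNP-complete for every fixed rational quota in $(1/2,1)$, and for partial orders with abstention on incomparable pairs (Theorem~\ref{thm:coNP}).
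\end{itemize}

\section{Condorcet safety}

Let $A$ be a set of $m$ alternatives and $N=\{1,\dots,n\}$ a set of voter \emph{types}. A \emph{profile} lists a weak order $\succsim_i$ over $A$ for each type $i$, with strict part $\succ_i$. For distinct $a,b\in A$, the \emph{comparison vector} $v(a,b)\in\{-1,0,1\}^n$ has $i$-th entry $1$ if $a\succ_i b$, entry $-1$ if $b\succ_i a$, and entry $0$ otherwise. Inequalities between vectors are meant in every coordinate, and $\one$ is the all-ones vector.

An \emph{electorate} is a nonzero vector $w$ of nonnegative integers, where $w_i$ is the number of voters of type $i$. We also use real weight vectors. We say that $a$ \emph{defeats} $b$ at $w$ if $v(a,b)\cdot w>0$. A (weak) \emph{Condorcet winner} at $w$ is an alternative that no alternative defeats. If there is none, $w$ is a \emph{paradox}.

\begin{definition}[Condorcet safe]
A profile is \emph{Condorcet safe} if no electorate is a paradox.
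\end{definition}

\begin{remark}
A profile of linear orders is Condorcet safe if and only if every odd electorate has an alternative that defeats all others. Indeed, odd electorates have no ties, and if an electorate $w$ is a paradox then so is the odd electorate $2w+(1,0,\dots,0)$.
\end{remark}

Top monotonic profiles are Condorcet safe~\cite{BM}. The converse fails, and safety does not pass to subsets of alternatives.

\begin{example}\label{ex:star}
Consider the profile
\[
x\succ_1 c\succ_1 y\succ_1 z,\qquad
y\succ_2 c\succ_2 z\succ_2 x,\qquad
z\succ_3 c\succ_3 x\succ_3 y.
\]
If some type has more than half of the voters, its favorite is a Condorcet winner. Otherwise $c$ is one. So the profile is Condorcet safe, although its restriction to $\{x,y,z\}$ is not. On an axis with $y$ between $x$ and $z$, top monotonicity would require $y\succ_3 x$. By cyclic symmetry, no axis works.
\end{example}

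Call $w\in\R^n$ \emph{generic} if $u\cdot w\neq0$ for every nonzero $u\in\{-1,0,1\}^n$.

\begin{lemma}\label{lem:lp}
Given an integer matrix $G$, one can decide in polynomial time whether $Gw>0$ has a solution and, if so, compute a generic integer solution.
\end{lemma}
\begin{proof}
The system is solvable if and only if $Gw\ge\one$ is. Linear programming~\cite{Khachiyan} and clearing denominators give an integer $w$ with $Gw\geq\one$ if there is one. Let $\gamma\ge1$ be an integer bound on the absolute values of the entries of $G$, and put $w'=2^n\gamma w+(1,2,4,\dots,2^{n-1})$. Every entry of $Gw'$ is at least $2^n\gamma-(2^n-1)\gamma>0$. For nonzero $u\in\{-1,0,1\}^n$, the number $u\cdot w'$ is a multiple of $2^n$ plus a nonzero integer of absolute value less than $2^n$. Hence it is nonzero.
\end{proof}

\begin{observation}\label{obs:open}
A vector $w$ is a paradox if and only if each alternative $a$ has an opponent $f(a)$ with $v(f(a),a)\cdot w>0$. The paradoxes therefore form a union of at most $(m-1)^m$ open polyhedral cones.
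\end{observation}

It follows that an open set containing a paradox contains a generic one. By Lemma~\ref{lem:lp}, a profile is Condorcet safe if and only if no real vector $w>0$ is a paradox. The observation also places the problem in coNP, and gives an exponential algorithm that tries every map $f$.

Two alternatives are \emph{twins} if every type is indifferent between them. Twins compare in the same way with every other alternative, so keeping one alternative from each class of twins does not change the paradoxes. \emph{In Sections~\ref{sec:triples} and~\ref{sec:rules} we assume that there are no twins.}

Call a vector \emph{lex-positive} if it is nonzero and its first nonzero entry is positive. Write $a\hi b$ if $v(a,b)$ is lex-positive. This is a strict linear order: it is the order of type~$1$, with ties broken by type~$2$, then by type~$3$, and so on. The words \emph{above}, \emph{below} and \emph{between} refer to $\hi$ in the next two sections. Our main theorem uses only the following structure.

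\begin{definition}[Comparison system]
A \emph{comparison system} consists of a finite nonempty set of alternatives, a strict linear order $\hi$ on it, and vectors $v(a,b)=-v(b,a)\in\{-1,0,1\}^n$ for all distinct $a,b$, such that $v(a,b)$ is lex-positive whenever $a\hi b$.
\end{definition}

Defeats, Condorcet winners and paradoxes of a comparison system are defined as before, and Observation~\ref{obs:open} still holds. At a generic $w$, exactly one of any two alternatives defeats the other.

\section{Condorcet safety and triples of alternatives}\label{sec:triples}

Fix a comparison system with $m$ alternatives and a \emph{region}
\[
F=\{w\in\R^n: w>0,\ Mw>0\},
\]
where $M$ is an integer matrix. For Condorcet safety we take $M$ to have no rows. Other choices of $M$ express partial knowledge of the electorate, such as an open interval for the share of each type.

\begin{definition}[Test cells]
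For distinct alternatives $a$ and $b$, let
\[
B(a,b)=\{c\neq a: v(c,a)=v(b,a)\}.
\]
Let $R(a,b)$ be the set of $w\in F$ at which every member of $B(a,b)$ defeats $a$, and $a$ defeats every alternative outside $B(a,b)\cup\{a\}$. The \emph{test cells} are
\[
F,\qquad R(a,b),\qquad R(a,b)\cap R(b,c),
\]
where $a,b,c$ range over distinct alternatives.
\end{definition}

Thus in $R(a,b)$, the alternative $a$ loses only to $b$ and to those alternatives that split the types against $a$ exactly as $b$ does. There are at most $m^3$ test cells, and each is an open polyhedral cone. Note that $R(a,b)\cap R(b,a)$ is empty.

We first describe how a Condorcet winner disappears when the weights change.

\begin{lemma}\label{lem:cross}
Let $K\subseteq F$ be open and convex. Suppose that $K$ contains a paradox and also a generic point that is not a paradox. Then there are distinct alternatives $d$ and $e$ such that
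\begin{enumerate}
\item[(i)] $K\cap R(d,e)$ contains a paradox, and
\item[(ii)] whenever $K\subseteq R(a,b)$, we have $d\neq a$ and $R(a,d)=R(a,b)$, and $d$ lies on the same side of $a$ as $b$ does.
\end{enumerate}
\end{lemma}
\begin{proof}
Take generic $w^0,w^1\in K$ such that $w^0$ is a paradox and $w^1$ is not. Consider the hyperplanes $u^\perp$ for nonzero $u\in\{-1,0,1\}^n$. Two such vectors give the same hyperplane only if they agree up to sign.

We may assume that the segment from $w^0$ to $w^1$ does not meet the intersection $L$ of any two distinct hyperplanes. Indeed, it can meet $L$ only if $w^1$ lies in the span of $L$ and $w^0$. This span is a proper subspace, and a small perturbation of $w^1$ avoids all of these finitely many subspaces.

The hyperplanes cut the segment into intervals, on each of which the defeat relation is constant. There are two consecutive intervals, containing points $w^-$ and $w^+$ respectively, such that $w^-$ is a paradox and $w^+$ has a Condorcet winner $d$. Both points are generic and lie in $K$. Exactly one hyperplane $u^\perp$ separates them. Choose the sign of $u$ so that $u\cdot w^->0>u\cdot w^+$.

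For every $c\neq d$ we have $v(c,d)\cdot w^+<0$. Hence $c$ defeats $d$ at $w^-$ if and only if $v(c,d)=u$. Since $w^-$ is a paradox, some $e$ has $v(e,d)=u$. Then $w^-\in R(d,e)$, which proves~(i).

Now suppose that $K\subseteq R(a,b)$. Then $a$ is defeated at $w^+$, so $d\neq a$. Since $d$ defeats $a$ at $w^+\in R(a,b)$, we have $v(d,a)=v(b,a)$. This gives $R(a,d)=R(a,b)$. It also shows that $d\hi a$ if and only if $b\hi a$.
\end{proof}

\subsection{Characterizing Condorcet safety}

The next theorem shows that it is enough to look at one point of each test cell, and that it does not matter which generic point is used.

\begin{theorem}\label{thm:char}
For a comparison system and a region $F$, choose an arbitrary generic point in each nonempty test cell. Then $F$ contains a paradox if and only if one of the chosen points is a paradox.
\end{theorem}
\begin{proof}
The chosen points lie in $F$, which gives one direction. For the other, call a set \emph{bad} if it contains a paradox. Suppose that $F$ is bad but no chosen point is a paradox. Then Lemma~\ref{lem:cross} applies to every bad test cell.

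Call a triple $(a,b,c)$ of distinct alternatives \emph{turning} if $R(a,b)\cap R(b,c)$ is bad and $b$ is not between $a$ and $c$. We show that a turning triple exists, and then that every turning triple yields a narrower one.

\emph{A turning triple exists.} Applying the lemma to $F$ gives a bad cell $R(a_0,b_0)$. Given a bad cell $R(a_t,b_t)$, apply the lemma to it and call the resulting pair $(a_{t+1},b_{t+1})$. By~(i), the set $R(a_t,b_t)\cap R(a_{t+1},b_{t+1})$ is bad, so the process continues forever. By~(ii), we have $a_{t+1}\ne a_t$ and $R(a_t,b_t)=R(a_t,a_{t+1})$. Therefore
\[
R(a_t,a_{t+1})\cap R(a_{t+1},a_{t+2})\quad\text{is bad for every }t\ge0.
\]
In particular $a_{t+2}\neq a_t$. An infinite sequence in a finite set cannot be strictly monotone. So for some $t$ the triple $(a_t,a_{t+1},a_{t+2})$ is turning.

\emph{Narrowing a turning triple.} Choose a turning triple $(a,b,c)$ with as few alternatives between $a$ and $b$ as possible. Apply the lemma to $K=R(a,b)\cap R(b,c)$ to obtain $d$ and $e$. We use~(ii) twice. First, $d$ is on the same side of $a$ as $b$. Second, $d$ is on the same side of $b$ as $c$, which is also the side of $a$ because the triple is turning. Hence $d$ lies strictly between $a$ and $b$.

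Moreover, (ii) gives $K=R(a,d)\cap R(b,d)$. By~(i), the set
\[
R(a,d)\cap R(b,d)\cap R(d,e)
\]
is bad. The alternatives $a$ and $b$ lie on opposite sides of $d$, so one of them, say $a'$, lies on the same side as $e$. The set $R(a',d)\cap R(d,e)$ is bad, and in particular $e\ne a'$. Thus $(a',d,e)$ is turning. There are fewer alternatives between $a'$ and $d$ than between $a$ and $b$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:alg}
Given a comparison system and a region $F$, one can find an integer paradox in $F$, or determine that $F$ contains no paradox, in polynomial time. In particular, Condorcet safety of a profile of weak orders can be tested in polynomial time.
\end{theorem}
\begin{proof}
Each of the at most $m^3$ test cells is defined by the inequalities of $F$ and at most $2(m-1)$ further strict inequalities. Use Lemma~\ref{lem:lp} to compute a generic integer point in each nonempty cell, and check whether it is a paradox. Correctness follows from Theorem~\ref{thm:char}.
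\end{proof}

Note that the paradox returned is generic, and that its entries are written in binary.

\subsection{Listing top cycles}

If a profile is not safe, one may want to know which cycles can take the place of the winner. Call $w$ \emph{tie-free} if $v(a,b)\cdot w\neq0$ for all distinct $a,b$. The defeat relation at such a $w$ is a tournament. Its \emph{top cycle} is the smallest nonempty set $S$ whose members defeat all non-members. Equivalently, $S$ is the unique strongly connected component whose members defeat all non-members. The \emph{top} of $w$ is the set $S$ together with the tournament induced on it.

\begin{theorem}\label{thm:tops}
Given a profile of weak orders and a region $F$, the tops of the tie-free vectors in $F$ can be listed in time polynomial in the input size and the number of tops. In particular, for each fixed $k$, one can test in polynomial time whether every tie-free electorate has a top cycle with at most $k$ members.
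\end{theorem}
\begin{proof}
A small perturbation of a tie-free vector does not change its tournament, so it suffices to consider positive generic vectors. If $F$ is nonempty, Lemma~\ref{lem:lp} gives a first top. Suppose that we have a nonempty list $\mathcal L$ of distinct tops, each with a generic witness in $F$. We show how to find a new top, or confirm that there is none, in time polynomial in the input size and $|\mathcal L|$. The idea is to treat the listed tops as the alternatives of a new comparison system.

For a top $\sigma$ with top cycle $S_\sigma$, let $P(\sigma)$ be the set of vectors $v(a,b)$ such that $a\in S_\sigma$, and either $b\notin S_\sigma$ or $a$ defeats $b$ in $\sigma$. These vectors record all defeats that involve a member of $S_\sigma$. A generic $w$ has top $\sigma$ if and only if $u\cdot w>0$ for all $u\in P(\sigma)$.

\emph{Ordering the tops.} Define the \emph{anchor} of a tournament to be the lowest alternative that defeats all alternatives above it. It exists because the highest alternative has this property. Every alternative below the anchor is defeated by an alternative above itself. By induction down the order, every alternative is reachable from the anchor along a path of defeats. So the top cycle consists of the alternatives from which the anchor is reachable.

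Explore the top cycle using a queue that initially holds the anchor. On removing $s$ from the queue, go through all $c\neq s$ in the order $\hi$. Record the bit $0$ if the higher of $c,s$ defeats the lower, and the bit $1$ otherwise. Add $c$ to the queue if it defeats $s$ and has never been in the queue. Stop when the queue is empty.

The anchor and the bits recorded so far determine the next pair to be examined, and also whether the exploration has ended. The anchor and the complete bit string determine the top. Give each $\sigma\in\mathcal L$ the anchor and string of its witness. Two listed tops with the same anchor then have strings that differ at some position present in both. Order $\mathcal L$ by putting higher anchors first and breaking ties lexicographically by the strings.

\emph{Claim: if $\sigma$ precedes $\tau$, then some lex-positive $u\in P(\sigma)$ has $-u\in P(\tau)$.} Let $a$ and $a'$ be the anchors of $\sigma$ and $\tau$. If $a=a'$, the first differing bit concerns the same pair $\{c,s\}$ in both explorations, and $s$ belongs to both top cycles. The higher member of the pair wins in $\sigma$ and loses in $\tau$, which gives $u$.

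Now suppose that $a\hi a'$. There is an alternative $c\hi a'$ with $v(c,a')\in P(\sigma)$. Indeed, if $a'\notin S_\sigma$ we take $c=a$. If $a'\in S_\sigma$, we take any alternative above $a'$ that defeats it at the witness of $\sigma$; one exists since $a'$ is below the anchor $a$. As $a'$ is the anchor of $\tau$, we have $v(a',c)\in P(\tau)$. This proves the claim.

\emph{Finding a new top.} Whenever $\sigma$ precedes $\tau$, choose $u$ as in the claim, and put $v^*(\sigma,\tau)=u$ and $v^*(\tau,\sigma)=-u$. This defines a comparison system on $\mathcal L$ with $v^*(\sigma,\tau)\in P(\sigma)$ for all distinct $\sigma,\tau$. If a generic $w$ has top $\sigma\in\mathcal L$, then $\sigma$ is the unique Condorcet winner of this system at $w$. Hence a generic $w\in F$ has an unlisted top if and only if
\begin{enumerate}
\item[(a)] $w$ is a paradox of the new system, or
\item[(b)] for some $\sigma\in\mathcal L$ and $u\in P(\sigma)$, we have $u\cdot w<0$ and $v^*(\sigma,\tau)\cdot w>0$ for all $\tau\in\mathcal L\setminus\{\sigma\}$.
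\end{enumerate}
Theorem~\ref{thm:alg} finds a generic point of kind~(a) if there is one. At most $|\mathcal L|m^2$ applications of Lemma~\ref{lem:lp} do the same for~(b). This proves the first statement.

For the second, take $F=\{w:w>0\}$ and stop as soon as a top cycle with more than $k$ members appears. There are at most $km^k2^{k^2}$ tops with at most $k$ members.
\end{proof}

\section{Safety under all voting rules}\label{sec:rules}

Barber\`a and Moreno~\cite{BM} use top monotonicity to obtain equilibria for a wide class of voting rules, following Austen-Smith and Banks~\cite{ASB}. We now determine exactly which profiles have an equilibrium under every neutral and monotonic pairwise rule. Nakamura's theorem~\cite{Nakamura} answers the opposite question for simple games, in which the rule is fixed and the profile varies.

\begin{definition}[Voting rule]
A \emph{voting rule} is a set $W\subseteq\{-1,0,1\}^n$ that never contains both $u$ and $-u$, and is upward closed: if $u\in W$ and $u\le u'\in\{-1,0,1\}^n$, then $u'\in W$. Under $W$, alternative $a$ defeats $b$ if $v(a,b)\in W$. An \emph{equilibrium} is an undefeated alternative.
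\end{definition}

This class contains the weighted majority rules, the supermajority rules and all proper simple games. Since $0\notin W$, removing twins is again harmless.

Call $U\subseteq\{-1,0,1\}^n$ \emph{consistent} if there are no $u,u'\in U$, equal or not, with $u+u'\le0$. Every subset of a voting rule $W$ is consistent, since $u\le-u'$ would put both $u'$ and $-u'$ in $W$. Working within $\{-1,0,1\}^n$, define
\begin{align*}
U^\uparrow&=\{u: u\ge t\text{ for some }t\in U\},\\
W[U]&=U^\uparrow\cup\{u: u\text{ is lex-positive and }-u\notin U^\uparrow\}.
\end{align*}
Thus $W[U]$ follows the order $\hi$ except where $U$ forces the opposite decision.

\begin{lemma}\label{lem:extend}
If $U$ is consistent, then $W[U]$ is a voting rule. It contains $U$, and it contains one of $u$ and $-u$ for every nonzero $u\in\{-1,0,1\}^n$.
\end{lemma}
\begin{proof}
The set $U^\uparrow$ contains $U$ and is upward closed. If $u$ is lex-positive, $-u\notin U^\uparrow$ and $u'\ge u$, then $u'$ is lex-positive and $-u'\notin U^\uparrow$. So $W[U]$ is upward closed.

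Suppose that $u$ and $-u$ both lie in $W[U]$. They are not both lex-positive, so one of them lies in $U^\uparrow$. By the definition of $W[U]$, so does the other. Then $t+t'\le u-u=0$ for some $t,t'\in U$, contrary to consistency.

Finally, if $u$ is lex-positive, then $-u\in U^\uparrow$ or $u\in W[U]$.
\end{proof}

For $a\hi b$, let
\[
U(a,b)=\{v(b,a)\}\cup\{v(a,c):c\hi a\}.
\]

\begin{theorem}\label{thm:rules}
A profile of weak orders without twins has an equilibrium under every voting rule if and only if it has one under $W[U(a,b)]$ for every pair $a\hi b$ such that $U(a,b)$ is consistent. This can be tested in time $O(nm^5)$.
\end{theorem}
\begin{proof}
Necessity follows from Lemma~\ref{lem:extend}. For sufficiency, suppose that a voting rule $W$ has no equilibrium. Replacing $W$ by $W[W]$ only adds defeats, so we may assume that the defeat relation under $W$ is a tournament.

Let $a$ be its anchor, that is, the lowest alternative that defeats all alternatives above it. Some $b$ defeats $a$, and necessarily $a\hi b$. The set $U=U(a,b)$ is contained in $W$. Hence $U$ is consistent and $U^\uparrow\subseteq W$.

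We check that every alternative is defeated under $W[U]$. By the definition of $U$, the alternative $b$ defeats $a$, and $a$ defeats every alternative above it. Let $c$ be below $a$. By the choice of $a$, some $d\hi c$ defeats $c$ under $W$. The vector $v(d,c)$ is lex-positive. Its negative is not in $W$, and hence not in $U^\uparrow$. So $d$ also defeats $c$ under $W[U]$.

There are fewer than $m^2$ sets $U(a,b)$, each with at most $m$ members. For each, we can check consistency and compute all defeats in time $O(nm^3)$.
\end{proof}

\begin{example}
The profile of Example~\ref{ex:star} has an equilibrium under every voting rule. Either $c$ is undefeated, or by symmetry we may assume $(1,-1,-1)\in W$, in which case $x$ defeats all other alternatives.

Now consider the dichotomous profile of Aziz~\cite{Aziz}, in which three types approve only $x$, only $y$ and only $z$, respectively. It is Condorcet safe, since a most approved alternative is undefeated. However, the set $\{v(x,y),v(y,z),v(z,x)\}=\{(1,-1,0),(0,1,-1),(-1,0,1)\}$ is consistent. So some voting rule has no equilibrium.
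\end{example}

\section{Complexity of testing Condorcet safety}

We now turn to lower bounds. In this section a type may be any strict partial order. Write $w(D)$ for the total weight of a set $D$ of types, and $w(a\succ b)$ for the weight of the types that strictly prefer $a$ to $b$. For a rational quota $q\in[1/2,1)$, let
\[
s_w(a,b)=(1-q)\,w(a\succ b)-q\,w(b\succ a).
\]
We say that $a$ \emph{$q$-defeats} $b$ if $s_w(a,b)>0$. This means that $a$ is preferred by more than a fraction $q$ of the voters who have a strict preference between the two. A \emph{$q$-paradox} is a vector $w\ge0$ at which every alternative is $q$-defeated. If a real $q$-paradox exists, then so does an integer one, by approximation and scaling. For $q=1/2$ we recover the earlier notions.

The next two lemmas build linear constraints into a profile. They use alternatives that every type ranks first or last, as in group-separable preferences~\cite{Inada}.

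\begin{lemma}\label{lem:coalition}
Let $D_1,\dots,D_r$ be sets of types of a profile. One can add $r$ alternatives so that the $q$-paradoxes of the new profile are exactly the $q$-paradoxes of the old one that satisfy $w(D_j)>q\,w(N)$ for all $j$. Linear orders remain linear.
\end{lemma}
\begin{proof}
By induction, it suffices to treat one set $D$. Add an alternative $z$ that the types in $D$ rank last and all other types rank first. If $w(D)\le q\,w(N)$, then $z$ is not $q$-defeated. Otherwise every old alternative $q$-defeats $z$, and $z$ does not $q$-defeat any of them. In that case $w$ is a $q$-paradox of the new profile if and only if it is one of the old profile.
\end{proof}

\begin{lemma}\label{lem:linear}
Fix $q$ and a positive integer $\beta$. Suppose that we are given a profile and an integer matrix $M$ with one column per type and entries in $[-\beta,\beta]$. In logarithmic space, one can construct a profile that has a $q$-paradox if and only if the given profile has a $q$-paradox $w$ with $Mw>0$. Linear orders remain linear.
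\end{lemma}
\begin{proof}
Fix an integer $L$ such that $qL$ is an integer and $\beta\le(1-q)L$. Then $0\le qL+M_{ji}\le L$ for all $i,j$. Replace each type $i$ by copies $(i,t)$ for $0\le t<L$. For each row $j$ and each $0\le h<L$, let
\[
D_{j,h}=\{(i,t):\ ((t+h)\bmod L)<qL+M_{ji}\}.
\]
Apply Lemma~\ref{lem:coalition} to these sets. Each comparison that involves a new alternative is decided by one membership test, so logarithmic space suffices.

Let $w'$ be a $q$-paradox of the new profile, and put $w_i=\sum_t w'_{(i,t)}$. Then $w$ is a $q$-paradox of the given profile. For each $j$,
\[
qL\,w(N)<\sum_h w'(D_{j,h})=\sum_i(qL+M_{ji})w_i=qL\,w(N)+(Mw)_j,
\]
so $Mw>0$. Conversely, let $w$ be a $q$-paradox with $Mw>0$, and give weight $w_i$ to every copy of $i$. The total weight is $L\,w(N)$, and $D_{j,h}$ has weight $qL\,w(N)+(Mw)_j$. So this is a $q$-paradox of the new profile.
\end{proof}

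Let $h(m)$ be the least number such that every profile of weak orders over $m$ alternatives that is not Condorcet safe has a paradox with at most $h(m)$ voters. We use the following theorem of Alon and Vu~\cite{AV}: the largest absolute value of an entry of the inverse of an invertible $r\times r$ matrix with entries in $\{0,1\}$ is $r^{(1/2+o(1))r}$. Our use of it follows their application to the weights of threshold gates.

\begin{theorem}\label{thm:size}
We have $h(m)=m^{(1/2+o(1))m}$. The lower bound holds for profiles of at most $6m$ linear orders.
\end{theorem}
\begin{proof}
For the upper bound, take a paradox and a map $f$ as in Observation~\ref{obs:open}. Let $V$ have the $m$ rows $v(f(a),a)$. The nonempty polyhedron $\{w\ge0:Vw\ge\one\}$ has a vertex. The nonzero coordinates of the vertex solve a system $V'w'=\one$, where $V'$ is a nonsingular square submatrix of $V$. Multiply the vertex by $|\det V'|$. By Cramer's rule and Hadamard's inequality, the result is an integer paradox with at most $m$ nonzero coordinates, each at most $m^{m/2}$. Hence $h(m)\le m^{m/2+1}$.

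For the lower bound, let $r=m-4$ and let $Z$ be an $r\times r$ matrix that attains the bound of Alon and Vu. With $J$ the all-ones matrix, put
\[
C=\begin{pmatrix}1&\one^{\mathsf T}\\ \one&J-2Z\end{pmatrix}.
\]
All entries of $C$ are $\pm1$. The Schur complement of its top left entry is $-2Z$. So $C$ is invertible, and the lower right block of $C^{-1}$ is $-Z^{-1}/2$. Some row $k$ of $C^{-1}$ therefore has an entry of absolute value $\chi=r^{(1/2+o(1))r}$. Negating a row of $C$ negates a column of $C^{-1}$, so we may assume that row $k$ of $C^{-1}$ is nonnegative.

Let $M=(C\mid -C)$. For each column $i$ of $M$, create three types with the orders $x\succ y\succ z$, $y\succ z\succ x$ and $z\succ x\succ y$. Write $\bar w_i$ for their total weight. Let $D_j$ consist of the types of the columns $i$ with $M_{ji}=1$, and apply Lemma~\ref{lem:coalition} with $q=1/2$. The resulting profile has $m$ alternatives and $6(r+1)$ types. The conditions on the sets $D_j$ say exactly that $M\bar w>0$.

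Since $C$ is invertible, $M\bar w>0$ has a nonnegative solution. Splitting each $\bar w_i$ equally among its three types gives a paradox, so the profile is not safe. Now take any electorate that is a paradox. Let $\xi$ be the first half of $\bar w$ minus the second half. By integrality, $C\xi=M\bar w\ge\one$. The number of voters is therefore at least
\[
\xi_k=\sum_j (C^{-1})_{kj}(C\xi)_j\ge\chi.\qedhere
\]
\end{proof}

Next we show that the problem is as hard as linear programming. The encoding of circuits by inequalities is a variant of the standard one behind the P-completeness of linear programming~\cite{DLR}.

\begin{theorem}\label{thm:P}
Testing Condorcet safety is P-complete under logarithmic-space reductions, even for linear orders.
\end{theorem}
\begin{proof}
Membership is Theorem~\ref{thm:alg}. We reduce from the monotone circuit value problem, which is P-complete~\cite{Goldschlager}. Let the nodes be $1,\dots,k$, with output $k$. Each node $t$ is a constant, or the AND or OR of two distinct earlier nodes $t',t''$. Consider the following system in nonnegative variables $x_t,e_t$:
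\begin{align*}
e_t&>e_1+\dots+e_{t-1}&&\text{for every node $t$},\\
x_t&<e_t&&\text{if $t$ is the constant false},\\
x_t&<x_{t'}\ \text{ and }\ x_t<x_{t''}&&\text{if $t$ is an AND node},\\
x_t&<x_{t'}+x_{t''}&&\text{if $t$ is an OR node},\\
x_k&>e_k.
\end{align*}
By induction, every solution has $x_t<e_t$ at every false node. So the system is solvable only if the output is true. If the output is true, we get a solution by setting $e_t=2^t$, with $x_t=1/t$ at false nodes and $x_t=2^k+1/t$ at true nodes.

For each variable, create three types holding the three cyclic shifts of one order over three alternatives. Replace the variable by their total weight. If the system is solvable, equal splitting gives a solution that is also a paradox. Lemma~\ref{lem:linear} with $q=1/2$ and $\beta=1$ now gives a profile that is Condorcet safe if and only if the output is false. Since P is closed under complement, the theorem follows.
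\end{proof}

Finally, we show that Theorem~\ref{thm:alg} does not extend to higher quotas or to partial orders unless $\mathrm P=\mathrm{NP}$. A voter with a partial order abstains on incomparable pairs. This differs from the treatment in~\cite{Aziz}, where partial orders are completed.

\begin{theorem}\label{thm:coNP}
Deciding whether a profile has no $q$-paradox is coNP-complete
\begin{enumerate}
\item[(i)] for linear orders and every fixed rational $q\in(1/2,1)$, and
\item[(ii)] for partial orders and $q=1/2$.
\end{enumerate}
\end{theorem}
\begin{proof}
The existence of a $q$-paradox is certified by a choice of opponent for each alternative, which can be checked by linear programming. So both problems are in coNP.

For hardness, take a formula in conjunctive normal form with variables $1,\dots,k$ and three literals per clause. Fix an integer $g\ge3$ with $1-1/g>q$. The alternatives are $p_1,\dots,p_g$ and $x_1,\dots,x_k$. For a literal $\lambda$ of variable $t$, let $x(\lambda)=x_t$. Let $p(\lambda)=p_1$ if $\lambda$ is positive, and $p(\lambda)=p_2$ if it is negative. Write $s_w(\lambda)$ for $s_w(p(\lambda),x(\lambda))$. There are two kinds of types.
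\begin{itemize}
\item A \emph{background type} ranks the $p_j$ according to a cyclic shift of $p_1\succ\dots\succ p_g$. It places all the $x_t$ in a block, either before or after all the $p_j$. In case~(i), the block is ordered by increasing or by decreasing index. In case~(ii), its members are incomparable. We include all combinations.
\item Each literal $\lambda$ has a \emph{literal type}. In case~(i), it ranks first the $x_t$ other than $x(\lambda)$, then $p(\lambda)$, then $x(\lambda)$, and then the remaining $p_j$, with unspecified comparisons made by index. In case~(ii), its only comparison is $p(\lambda)\succ x(\lambda)$.
\end{itemize}
Impose the constraints
\begin{align}
\textstyle\sum_{\lambda\in Q}s_w(\neg\lambda)&<0&&\text{for every clause $Q$},\label{c1}\\
s_w(p_j,x_t)&<0&&\text{for all $j\ge3$ and all $t$},\label{c2}\\
s_w(x_{t'},x_t)&<0&&\text{for all $t'\ne t$, in case (i) only}.\label{c3}
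\end{align}
After multiplication by the denominator of $q$, their coefficients are integers bounded by a constant. By Lemma~\ref{lem:linear}, it suffices to show that the formula is satisfiable if and only if some $q$-paradox satisfies the constraints.

Let $w$ be such a $q$-paradox. No $x_{t'}$ $q$-defeats $x_t$: in case~(i) this follows from~\eqref{c3}, and in case~(ii) no type compares them. By~\eqref{c2}, each $x_t$ is $q$-defeated by $p_1$ or $p_2$. So for each variable we can choose a literal $\lambda$ with $s_w(\lambda)>0$ and make it true. If all literals of a clause were false, every term of its sum in~\eqref{c1} would be positive. Hence the assignment satisfies the formula.

Conversely, take a satisfying assignment and a small $\varepsilon>0$. Spread weight $q-3\varepsilon$ evenly over the background types that place the block last. Give weight zero to the types of false literals. The remaining weights are as follows.
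\begin{itemize}
\item In case~(i), give weight $4\varepsilon$ to the type of each true literal. Spread weight $1-q+3\varepsilon-4k\varepsilon$ evenly over the background types that place the block first. The total weight is $1$, so $s_w(a,b)=w(a\succ b)-q$.
\item In case~(ii), give weight $8\varepsilon$ to the type of each true literal. Spread weight $1/2+3\varepsilon$ evenly over the background types that place the block first.
\end{itemize}
In both cases, $s_w(p_j,x_t)=\varepsilon$ if $(p_j,x_t)=(p(\lambda),x(\lambda))$ for a true literal $\lambda$, and $s_w(p_j,x_t)=-3\varepsilon$ otherwise. Thus every $x_t$ is $q$-defeated, and~\eqref{c2} holds. Every clause has a true literal, so its sum in~\eqref{c1} is at most $-3\varepsilon+2\varepsilon<0$.

As $\varepsilon\to0$, the total weight of the literal types tends to zero. A fraction $1-1/g>q$ of the background weight prefers $p_j$ to $p_{j+1}$, with indices taken modulo $g$. So every $p_j$ is $q$-defeated for small $\varepsilon$. In case~(i), exactly half of the background weight prefers $x_{t'}$ to $x_t$. Since $q>1/2$, constraint~\eqref{c3} also holds for small $\varepsilon$. Hence $w$ is a $q$-paradox that satisfies all the constraints.
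\end{proof}

\section{Conclusion}

For an explicit list of weak orders, the guarantee of a Condorcet winner can be tested directly in polynomial time, without going through a sufficient condition such as top monotonicity. The same is true of the guarantee of an equilibrium under all neutral and monotonic pairwise rules. For the first problem, tractability is lost if the quota is raised to any fixed rational value in $(1/2,1)$ or if partial orders are allowed, unless $\mathrm P=\mathrm{NP}$. We leave open the complexity of bounding the top cycle by $k$ when $k$ is part of the input. It would also be interesting to know which implicitly described domains, with exponentially many orders, admit a similar test.

\end{document}
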